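# Optimal Mistake Bounds with Indirect Supervision Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

An online classifier often has to predict gold labels while seeing only noisy or partial annotations of them. With gold feedback, the Littlestone dimension gives the optimal number of mistakes for every hypothesis class. With noisy feedback, the known bounds are tight at best for particular classes. In this paper, we determine the optimal number of mistakes under random or Massart label noise, up to universal constants, for every binary class, noise rate and horizon. The answer is governed by the number of label sequences that the class can realize over a horizon shortened by the *separation* of the annotations. The result extends to multiclass problems with unknown and instance-dependent transitions whose Hellinger and KL separations are comparable. For every separated transition class that is the same at all instances, we further show that the number of mistakes is bounded, logarithmic or linear in the horizon, and we characterize the three cases.

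## 1 Introduction

We study online classification in which the gold label is never revealed. In each round, the learner predicts the label of an adversarially chosen instance and then observes an annotation, such as a flipped label [2, 16] or a set of candidate labels [9]. Its mistakes are counted against the gold labels.

Without noise, the optimal number of mistakes for a class $\mathcal H$ is determined by its Littlestone dimension $d$ [15]. Suppose instead that binary labels are flipped with probability at most $\eta$. Ben-David, Pál and Shalev-Shwartz [5] bound the expected number of mistakes in $T$ rounds by a multiple of $\min\{\log|\mathcal H|,\,d\log T\}/(1-2\eta)^2$. For a given class this can be too large by an unbounded factor. To our knowledge, the quantity that replaces $d$ under noise has not been identified.

Our approach starts from the *separation* idea that Wang, Ning and Roth [18] developed for batch learning. Each label induces a family of possible annotation distributions. If the families are a positive distance apart, then every classification error has a price in cross-entropy. We use this exchange in both directions: the number of mistakes that an adversary can force is proportional to the information that it can transmit about the labels. We then compute that amount of information combinatorially.

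Let $N(m)$ be the largest number of label sequences that $\mathcal H$ realizes on $m$ adaptively chosen instances. Our contributions are the following.

1. For $c$ labels whose induced families are $\gamma$ apart in squared Hellinger distance, we prove the mistake bound $O(\gamma^{-1}\log N(\lceil c\gamma T\rceil))$ (Theorem 4.2). For fixed $c$, it is tight for *every* class when the KL and Hellinger separations are comparable (Corollary 5.3).

2. For every binary class, every $\eta\in[0,1/2)$ and every $T$, we show that the optimal number of mistakes is within universal constant factors of
$$\min\left\{T,\ d+\frac{\log N(\lceil(1-2\eta)^2T\rceil)}{(1-2\eta)\log\frac{1-\eta}{\eta}}\right\}$$
(Theorem 5.5).

3. For arbitrary separated families that do not depend on the instance, we prove that the only rates are $O(1)$, $\Theta(\log T)$ and $\Theta(T)$, and we identify when each occurs (Theorem 5.7).

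The proofs are collected in the appendix.

## 2 Related Work

**Online Learning with Noisy Labels.** Besides the upper bounds quoted above, [5] shows that a logarithmic dependence on $T$ is unavoidable for particular classes. Wu, Grama and Szpankowski [19] introduce the general online model used here. They prove the upper bounds $O(\log^2|\mathcal H|/\gamma)$ and $O(d^2\log^2(cT)/\gamma)$, and construct classes that require $\Omega(\log|\mathcal H|/\gamma)$ mistakes.

The squares in these bounds can be removed by applying the robust estimator of Appel and Kosoy [3]; see also [8]. We therefore regard $\min\{\log|\mathcal H|,\,d\log(cT)\}/\gamma$ as the best previously available bound, and do not claim it as new. For i.i.d. data, [16] gives the worst-case rate under bounded noise, and [20] gives class-dependent refinements.

**Frameworks and Complexity Measures.** Induced families and pairwise separation come from [18]. For binary classes, $N$ is Bhaskar's thicket shatter function [6].

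Our upper bound uses a minimax reduction to a Bayesian problem, as in [13], and sequential symmetrization [17]. Its chaining step builds on Alon et al. [1], who approximate a class by running Littlestone's algorithm on random subsets of the rounds. We measure the cost of each approximation by mutual information, in the spirit of [4]. This gives a bound in terms of $N$ rather than $d$ alone. The combs of Section 5.3 are a label-specific form of eluder sequences [14].

## 3 Preliminaries

Logarithms are natural. We write $\operatorname{Ent}$ for entropy, $I$ for mutual information, and $\operatorname{Hel}^2(P,Q)=\sum_o(\sqrt{P(o)}-\sqrt{Q(o)})^2$. Recall that $\operatorname{Hel}^2(P,Q)\le\min\{2,\operatorname{KL}(P\|Q)\}$.

The instance space $\mathcal X$ is arbitrary, the label space $\mathcal Y$ has $c\ge2$ elements, and the annotation space $\mathcal O$ is finite. The class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ has at least two members.

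For each $(x,y)$, the learner knows a nonempty closed convex set $\mathcal D_y(x)$ of distributions over $\mathcal O$, called the *induced family*. Convexity is natural here because the adversary can randomize. Throughout the paper, the families are separated: for some $\gamma>0$,
$$\operatorname{Hel}^2(P,P')\ge\gamma\qquad\text{for all }x,\ y\ne y',\ P\in\mathcal D_y(x),\ P'\in\mathcal D_{y'}(x).\tag{1}$$

We follow the protocol of [19]. An *environment* fixes a target $h\in\mathcal H$. In round $t$:

- The environment chooses $x_t$ as a function of the earlier annotations. The gold label is $y_t=h(x_t)$.
- The learner draws $\hat y_t$ from a distribution determined by $x_1,o_1,\dots,x_{t-1},o_{t-1},x_t$.
- The environment chooses a member of $\mathcal D_{y_t}(x_t)$, again as a function of the earlier annotations. The learner observes a sample $o_t$ from it.

The *optimal mistake bound* is
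$$M_T=\inf_{\text{learner}}\ \sup_{\text{environment}}\ \mathbb E\sum_{t=1}^T\mathbb 1\{\hat y_t\ne y_t\}.$$

For $V\subseteq\mathcal H$, let $V_{x,y}=\{h\in V:h(x)=y\}$. Consider complete binary trees in which each internal node carries an instance and its two outgoing edges carry distinct labels. The *Littlestone dimension* $\operatorname{Ldim}(V)$ is the largest depth of such a tree with every path realized by a member of $V$. We set $\operatorname{Ldim}(\emptyset)=-1$ and $d=\operatorname{Ldim}(\mathcal H)$.

We use two standard facts [15, 10]. First, following a uniformly random path of such a tree gives
$$M_T\ge\tfrac12\min\{T,d\}.\tag{2}$$
Second, let $\pi_V(x)$ be a label maximizing $\operatorname{Ldim}(V_{x,y})$. If $0\le\operatorname{Ldim}(V)<\infty$, then
$$\operatorname{Ldim}(V_{x,y})<\operatorname{Ldim}(V)\qquad\text{for every }y\ne\pi_V(x).\tag{3}$$
The *standard optimal algorithm* (SOA) predicts with $\pi_V$, where $V$ is the set of hypotheses consistent with the gold examples it has received. By (3), it errs on at most $d$ of those examples.

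## 4 A General Mistake Bound

In this section, we bound $M_T$ using only condition (1). We then give a proposition that helps to evaluate the bound.

**Definition 4.1 (Sequential Growth Function).** A *query tree* of depth $m$ is a sequence of maps $x_s:\mathcal Y^{s-1}\to\mathcal X$ for $1\le s\le m$. A path $(y_1,\dots,y_m)$ is *realized* by $V$ if some $h\in V$ satisfies $h(x_s(y_1,\dots,y_{s-1}))=y_s$ for all $s$. Let $N(V,m)$ be the largest number of realized paths in such a tree, and let $N(m)=N(\mathcal H,m)$. Equivalently,
$$N(V,0)=\mathbb 1\{V\ne\emptyset\},\qquad N(V,m)=\max_x\sum_yN(V_{x,y},m-1).\tag{4}$$

**Theorem 4.2.** For every class and all induced families satisfying (1),
$$M_T\le\frac{160}{\gamma}\,\log N\big(\lceil c\gamma T\rceil\big).$$

Separation enters this bound twice. One unit of information costs about $1/\gamma$ mistakes, and $T$ annotations reach only as far into the class as about $\gamma T$ gold labels would. The second effect is the harder one to prove, because the environment may give much cleaner annotations in rounds of its choice.

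**Proposition 4.3.** The function $N$ is nondecreasing and satisfies:

1. $2^{\min\{m,d\}}\le N(m)\le\min\{c^m,|\mathcal H|\}$, and $N(m)\ge\min\{m+1,|\mathcal H|\}$.
2. $N(m+n)\le N(m)N(n)$.
3. If $d\le m\le n$, then $N(n)\le N(m)\,(en/m)^d$.

**Example 4.4.** Part 1 gives $M_T\le160\log|\mathcal H|/\gamma$. When $c\gamma T\ge d$, part 3 with $m=d$ gives
$$M_T=O\!\left(\frac d\gamma\log\frac{e\,c^2\gamma T}{d}\right).\tag{5}$$
Thus the $T$ inside the logarithm of the earlier bounds can be replaced by $\gamma T/d$. This is the online counterpart of the rate in [16].

## 5 Separation

We now show that separation also forces mistakes. We first prove a lower bound for every class, then settle the case of binary label noise, and finally treat annotations that can exclude a label with certainty.

### 5.1 Lower Bounds by Separation

**Definition 5.1 (KL Separation).** The families have *KL separation at most* $\Gamma$ if, for every $x$, one can select $P_y^x\in\mathcal D_y(x)$ so that $\operatorname{KL}(P_y^x\|P^x_{y'})\le\Gamma$ for all $y,y'$. By (1), $\Gamma\ge\gamma$.

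**Theorem 5.2.** If the KL separation is at most $\Gamma<\infty$, then for every class,
$$M_T\ge\frac1{4\Gamma}\log N\!\left(\left\lfloor\frac{\gamma T}{70\log c}\right\rfloor\right)\qquad\text{and}\qquad M_T\ge\frac14\min\left\{T,\frac1{2\Gamma}\right\}.$$
Both bounds hold even if the environment always uses the distributions $P_y^x$ and the learner knows them.

**Corollary 5.3 (Characterization).** Let $U=\min\{T,\gamma^{-1}\log N(\lceil c\gamma T\rceil)\}$. There is a universal constant $C$ such that
$$\frac{\gamma}{C\,\Gamma\log c}\,U\le M_T\le160\,U.$$
In particular, with constants that depend only on $c$ and $\Gamma/\gamma$,
$$M_T\asymp\min\left\{T,\ \frac{\log N(\lceil\gamma T\rceil)}{\gamma}\right\}.$$

**Example 5.4.** Let $c=2$, $\Gamma=O(\gamma)$ and $\gamma T\ge2k$, where $k\ge1$.

1. The indicators of subsets of $\mathbb N$ of size at most $k$ have $d=k$ and $N(m)=\sum_{i\le k}\binom mi$. Hence $M_T\asymp\gamma^{-1}k\log(\gamma T/k)$, which matches (5).
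2. Consider the functions that are arbitrary on $k$ fixed points of $\mathbb N$ and equal $1$ on at most one other point. This class has $d=k+1$ and is a union of $2^k$ classes with growth function $m+1$. Hence $M_T\asymp\gamma^{-1}(k+\log(\gamma T))$, whereas the earlier bounds give $\gamma^{-1}k\log T$.

### 5.2 Separation under Label Noise

Let $\mathcal Y=\mathcal O=\{0,1\}$, and let $\mathcal D_y(x)$ contain all distributions with $P(o\ne y)\le\eta$. This is Massart noise. Its separation degree in the sense of [18], namely the least KL divergence between the two families, is
$$\Gamma_\eta=(1-2\eta)\log\frac{1-\eta}{\eta}.$$
As $\eta\to0$, this degree diverges while $\gamma$ stays bounded, so Corollary 5.3 is no longer tight. The next theorem covers the whole range, with the convention $\Gamma_0=\infty$.

**Theorem 5.5 (Label Noise).** For every binary class, every $\eta\in[0,1/2)$ and every $T\ge1$,
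$$M_T\asymp\min\left\{T,\ d+\frac{\log N(\lceil(1-2\eta)^2T\rceil)}{\Gamma_\eta}\right\},$$
with universal constants. The same holds when every label is flipped with probability exactly $\eta$.

Consequently, for every class, adversarially varying noise rates cost only a constant factor more than a known constant rate.

### 5.3 Pairwise Separation

Some annotations rule out a label, and then no finite $\Gamma$ exists. In this subsection, the families $\mathcal D_y$ do not depend on $x$. The environment's choice within them may still depend on the instance and the history.

**Definition 5.6.** Following [18], the separation degree of label $i$ to a label $j\ne i$ is
$$\Gamma_{i\to j}=\inf_{P\in\mathcal D_i,\ P'\in\mathcal D_j}\operatorname{KL}(P\|P').$$
We call the ordered pair $(i,j)$ *soft* if $\Gamma_{i\to j}<\infty$. An $(i,j)$-*comb* of length $n$ consists of instances $x_1,\dots,x_n$ and hypotheses $h_1,\dots,h_n\in\mathcal H$ such that $h_a(x_a)=i$ for all $a$, and $h_a(x_b)=j$ whenever $b<a$.

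**Theorem 5.7 (Trichotomy).** Fix $\mathcal H$ and families satisfying (1). As $T\to\infty$:

1. If $d=\infty$, then $M_T=\Theta(T)$.
2. If $d<\infty$ and some soft pair has arbitrarily long combs, then $M_T=\Theta(\log T)$.
3. Otherwise, $M_T=O(1)$.

**Example 5.8 (Superset Annotations).** Suppose the annotation is a set that always contains the gold label and contains each other label with probability at most a constant less than one [9]. No pair is soft, so every class with $d<\infty$ has a bounded number of mistakes. In contrast, suppose every family contains a distribution with full support. Then Theorem 5.2 applies, and the number of mistakes is bounded only for finite classes.

**Example 5.9 (One-Sided Noise).** Suppose label $0$ is always reported correctly, and label $1$ is reported correctly with probability $1/2$. Only $(0,1)$ is soft. The indicators of singletons of $\mathbb N$ have no $(0,1)$-comb of length $3$, so $M_T=O(1)$. Their complements have arbitrarily long $(0,1)$-combs, so $M_T=\Theta(\log T)$. The two problems have the same $d$, $N$ and $\gamma$, and are distinguished by the direction of the KL divergence.

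## 6 Conclusion and Future Work

We have identified the optimal mistake bound of every binary class under label noise, and extended it to general annotations with comparable KL and Hellinger separations. The argument has two parts. Separation converts mistakes into information, and the growth function at the shortened horizon measures how much information is available.

Our upper bounds come from a minimax theorem and do not provide efficient algorithms. For many labels, Corollary 5.3 leaves a factor $\log c$. For general families with $\Gamma=\infty$, Theorem 5.7 determines the order in $T$, but not the dependence of the constant on the class. These questions remain open.

## Broader Impact

This work is theoretical. It quantifies the cost of replacing gold labels by cheaper or randomized ones, which may help in choosing an annotation scheme. It also shows that repeated randomized reports can make the underlying labels predictable, which matters when the randomization is intended to protect privacy.

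## 7 Appendix

### 7.1 Proof of Theorem 4.2

We use Proposition 4.3, which is proved independently in Section 7.2, and three lemmas.

Fix a finitely supported prior over environments. The resulting probability space is finite. Let $\mathcal F_t$ be generated by $x_1,o_1,\dots,o_{t-1},x_t$, and let $\mathcal F_{T+1}$ be generated by the full transcript. Define
$$\nu_t(y)=\mathbb P(y_t=y\mid\mathcal F_t),\qquad\alpha_t=1-\max_y\nu_t(y).$$

**Lemma 7.1.** $M_T$ is the supremum of $\mathbb E\sum_t\alpha_t$ over finitely supported priors.

*Proof.* Fan's theorem [11] allows the minimum and supremum of a bi-affine payoff on convex sets to be exchanged when the minimizer's set is compact Hausdorff and the payoff is continuous on it. The learners form a product of simplices, one for each history, which is compact. Against a finitely supported prior, the loss is affine and involves finitely many coordinates, so it is continuous. The best response to a prior predicts a most likely label in every round. ∎

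Let $Q_t$ be the law of $o_t$ given $\mathcal F_t$. When $\nu_t(y)>0$, let $P_{t,y}$ be its law given $\mathcal F_t$ and $y_t=y$. By convexity, $P_{t,y}\in\mathcal D_y(x_t)$. Condition (1) and the triangle inequality give
$$\operatorname{Hel}^2(P_{t,y},Q_t)\ge\gamma/4\quad\text{for all but at most one such }y.\tag{6}$$

The second lemma bounds the information that can be acquired about a subsample of the gold labels.

**Lemma 7.2.** Let $(\mathcal G_t)$ be a filtration and $h$ a finitely valued random hypothesis. Let $x_t$ and $s_t\in\{0,1\}$ be finitely valued and $\mathcal G_t$-measurable. Put $y_t=h(x_t)$ and $n=\sum_{t\le T}s_t$. Let $Z_t$ record $y_r$ for each $r\le t$ with $s_r=1$, and a blank for each other $r\le t$. Then, for finitely valued $\mathcal G_{t+1}$-measurable variables $W_t$ and any integer $k\ge1$,
$$\sum_{t=1}^TI(Z_t;W_t\mid\mathcal G_t)\le\mathbb E\lceil n/k\rceil\cdot\log N(k).$$

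*Proof.* Divide the rounds with $s_t=1$ into consecutive blocks of $k$. At such a round, suppose $i$ earlier rounds belong to the current block, and let $V$ be the set of hypotheses consistent with their labels. Set
$$q_t(y)=\frac{N(V_{x_t,y},\,k-i-1)}{N(V,\,k-i)}.$$
By (4), $\sum_yq_t(y)\le1$. Over one block, the product of the $q_t(y_t)$ telescopes and is at least $1/N(k)$.

Since $q_t$ is determined by $\mathcal G_t$ and $Z_{t-1}$, Gibbs' inequality gives
$$\operatorname{Ent}(Z_t\mid\mathcal G_t)\le\operatorname{Ent}(Z_{t-1}\mid\mathcal G_t)+\mathbb E\big[s_t\log(1/q_t(y_t))\big].$$
Also, $I(Z_t;W_t\mid\mathcal G_t)\le\operatorname{Ent}(Z_t\mid\mathcal G_t)-\operatorname{Ent}(Z_t\mid\mathcal G_{t+1})$. Combine these inequalities and sum over $t$. The entropy terms telescope to a nonpositive number, which proves the claim. ∎

The third lemma is the chaining step. For a sequence of random variables, write $\|\xi\|=(\mathbb E\sum_t\xi_t^2)^{1/2}$.

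**Lemma 7.3.** On a finite filtered probability space, let $x_t$ and $f_t:\mathcal Y\to\mathbb R$ be $\mathcal G_t$-measurable. Let $\sigma_t$ be $\mathcal G_{t+1}$-measurable and uniform on $\{\pm1\}$ given $\mathcal G_t$. Let $h$ be any random hypothesis, possibly depending on all the signs, and put $y_t=h(x_t)$.

Let $\rho_t=\max f_t-\min f_t$, and suppose $\|\rho\|^2\le m$ for an integer $m\ge d$. Then, with $L=\log N(m)$,
$$\mathbb E\sum_t\sigma_tf_t(y_t)\le2\sqrt L\,\|f(y)\|+22L.$$

*Proof.* Let $U_t$ be i.i.d. uniform variables on $[0,1]$, independent of everything else. Add $U_1,\dots,U_t$ to $\mathcal G_t$; the signs remain conditionally uniform. For $j\ge0$, say that round $t$ is *sampled at level* $j$ if $U_t<4^j\rho_t^2$. Write $p_t^j=\min\{1,4^j\rho_t^2\}$ for its sampling probability.

Run a copy of SOA that receives the gold examples sampled at level $j$. Let $e_t^j$ indicate that its prediction at $x_t$, based on the earlier sampled rounds, is wrong. Set $y_t^j=y_t$ if round $t$ is sampled at level $j$. Otherwise, let $y_t^j$ be that prediction.

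*Approximation.* The pair $(e_t^j,\rho_t)$ is independent of $U_t$, and SOA errs on at most $d$ sampled rounds. Hence $\mathbb E\sum_tp_t^je_t^j\le d$. Since $\rho_t^2(1-p_t^j)\le4^{-j}p_t^j$,
$$\|f(y^j)-f(y)\|^2\le\mathbb E\sum_t\rho_t^2(1-p_t^j)e_t^j\le4^{-j}d.\tag{7}$$

*Information.* Let $Z_t^j$ record the labels sampled at level $j$ up to round $t$, and let $b_t^j=\mathbb E[\sigma_t\mid\mathcal G_t,Z_t^j]$. Pinsker's inequality gives $\mathbb E(b_t^j)^2\le2I(Z_t^j;\sigma_t\mid\mathcal G_t)$.

The expected number of sampled rounds is at most $4^jm$. Apply Lemma 7.2 with $k=4^jm$, and then Proposition 4.3, which also gives $d\le L/\log2$. We obtain $\|b^0\|^2\le4L$ and, for $j\ge1$,
$$\|b^j\|^2\le4\log N(4^jm)\le4\big(L+d(1+j\log4)\big)\le4(3+2j)L.\tag{8}$$

*Chaining.* The samples are nested, so $y_t^j$ and $y_t^{j-1}$ are both determined by $\mathcal G_t$ and $Z_t^j$. By (7), $f(y^j)\to f(y)$ in norm. Therefore
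$$\mathbb E\sum_t\sigma_tf_t(y_t)=\mathbb E\sum_tb_t^0f_t(y_t^0)+\sum_{j\ge1}\mathbb E\sum_tb_t^j\big(f_t(y_t^j)-f_t(y_t^{j-1})\big).$$
By the Cauchy–Schwarz inequality, (7) and (8), this is at most
$$2\sqrt L\big(\|f(y)\|+\sqrt d\big)+6\sqrt{Ld}\sum_{j\ge1}2^{-j}\sqrt{3+2j}.$$
Jensen's inequality bounds the series by $\sqrt7$. Finally, $2(1+3\sqrt7)/\sqrt{\log2}<22$. ∎

*Proof of the theorem.* Put $m=\lceil c\gamma T\rceil$ and $L=\log N(m)$. If $d>m$, then $L\ge m\log2$ and the claimed bound exceeds $T$. So assume $d\le m$, and fix a prior.

*Step 1: a test for each label.* When $\nu_t(y)>0$, define
$$\Delta_{t,y}=\sum_o\frac{(P_{t,y}(o)-Q_t(o))^2}{P_{t,y}(o)+Q_t(o)},\qquad\delta_{t,y}=\min\{\Delta_{t,y},\gamma/4\},$$
$$g_t(y,o)=\frac{\delta_{t,y}}{\Delta_{t,y}}\cdot\frac{P_{t,y}(o)-Q_t(o)}{P_{t,y}(o)+Q_t(o)},$$
with $0/0=0$. For the other labels, set $g_t(y,\cdot)=0$ and $\delta_{t,y}=0$. Then $|g_t|\le1$, and
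$$\sum_o(P_{t,y}-Q_t)(o)\,g_t(y,o)=\delta_{t,y},\qquad\sum_o(P_{t,y}+Q_t)(o)\,g_t(y,o)^2\le\delta_{t,y}.\tag{9}$$
Since $\Delta_{t,y}\ge\operatorname{Hel}^2(P_{t,y},Q_t)$, inequality (6) yields
$$A:=\mathbb E\sum_t\sum_y\nu_t(y)\delta_{t,y}\ge\frac\gamma4\,\mathbb E\sum_t\alpha_t.\tag{10}$$

*Step 2: symmetrization.* Given the environment and the entire run, draw $o'_t\sim Q_t$ independently for each $t$. Also draw independent uniform signs $\sigma_t$. Let $(u_t,v_t)$ equal $(o_t,o'_t)$ if $\sigma_t=1$, and $(o'_t,o_t)$ otherwise. Let $\mathcal G_t$ be generated by $\mathcal F_t$, by $(o'_r,\sigma_r)_{r<t}$ and, for $t\le T$, by $(u_t,v_t)$.

Given $\mathcal F_t$ and $(o'_r,\sigma_r)_{r<t}$, the variables $o_t,o'_t$ are i.i.d. with law $Q_t$ and are independent of $\sigma_t$. Hence $\sigma_t$ is uniform given $\mathcal G_t$.

Put $f_t(y)=g_t(y,u_t)-g_t(y,v_t)$, so that $\sigma_tf_t(y)=g_t(y,o_t)-g_t(y,o'_t)$. By (9),
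$$\mathbb E\sum_t\sigma_tf_t(y_t)=A,\qquad\|f(y)\|^2\le2A.\tag{11}$$

*Step 3: the shortened horizon.* For each fixed label $y$, (9) also gives
$$\mathbb E[f_t(y)^2\mid\mathcal F_t]=2\operatorname{Var}_{Q_t}g_t(y,\cdot)\le\gamma/2.$$
Since $\rho_t^2\le2\sum_yf_t(y)^2$, we have $\|\rho\|^2\le c\gamma T\le m$. Lemma 7.3 and (11) imply $A\le2\sqrt{2LA}+22L$, and so $A\le40L$. The theorem follows from (10) and Lemma 7.1. ∎

### 7.2 Proof of Proposition 4.3

*Proof.* Every realized path has a realized extension, so $N$ is nondecreasing. The upper bounds in part 1 hold because there are $c^m$ paths and each hypothesis realizes exactly one. A Littlestone tree gives the first lower bound. For the second, observe that a path realized by two different hypotheses can be split by one more query. Part 2 follows by cutting a tree at depth $m$.

For part 3, take a tree of depth $n$ with $N(n)$ realized paths. At a node with instance $x$, let $V$ be the set of hypotheses that reach it, and call $\pi_V(x)$ the *default* label. By (3), a realized path has at most $d$ non-default steps.

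Fix a set $S$ of $m$ levels. Filling in the default label at every level outside $S$ produces a query tree of depth $m$. The realized paths whose non-default steps all lie in $S$ map injectively to realized paths of this tree. There are therefore at most $N(m)$ of them.

Each realized path is counted by at least $\binom{n-d}{m-d}$ sets $S$. Hence
$$\frac{N(n)}{N(m)}\le\frac{\binom nm}{\binom{n-d}{m-d}}=\frac{\binom nd}{\binom md}\le\left(\frac{en}m\right)^d.\qquad∎$$

### 7.3 Proof of Theorem 5.2

All annotations in this proof are drawn from the selected distributions $P_y^x$. We first consider a single instance. The time bound in the next lemma does not deteriorate when the prior is nearly deterministic.

**Lemma 7.4.** Let a label $y$ have prior $\mu$, and observe independent samples from $P_y^x$. Stop as soon as the posterior entropy is at most $\operatorname{Ent}(\mu)/2$. The expected number of samples is at most $17\gamma^{-1}\log c$.

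*Proof.* If $\operatorname{Ent}(\mu)=0$, no sample is taken. Otherwise, for a distribution $\nu$ on $\mathcal Y$, put $\alpha=1-\max_y\nu(y)$ and $R=\sum_{y\ne y'}\sqrt{\nu(y)\nu(y')}$, summing over ordered pairs. Then
$$2\sqrt{\alpha/c}\le R\le2c\sqrt\alpha,\qquad\frac\alpha2\log\frac e\alpha\le\operatorname{Ent}(\nu)\le\alpha\log\frac{ec}\alpha.\tag{12}$$
The lower bound on $R$ keeps only the pairs containing a fixed most likely label. The upper bound uses Cauchy–Schwarz and the fact that every pair contains some other label. The entropy is at least both $\alpha$ and $\alpha\log(1/\alpha)$, and its upper bound is Fano's inequality.

Let $\alpha^{(k)}$ and $R^{(k)}$ refer to the posterior after $k$ samples, ignoring the stopping rule. We have $(1+\log(64c^3))/(64c^2)\le1/4$. Hence (12) shows that the entropy has halved whenever $\alpha^{(k)}\le\alpha^{(0)}/(64c^2)$.

By Bayes' rule, one sample multiplies $\sqrt{\nu(y)\nu(y')}$ in expectation by $\sum_o\sqrt{P^x_y(o)P^x_{y'}(o)}\le1-\gamma/2$. Thus $\mathbb ER^{(k)}\le e^{-\gamma k/2}R^{(0)}$. Markov's inequality and (12) give
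$$\mathbb P(\text{more than }k\text{ samples are taken})\le\min\{1,\ 8c^{5/2}e^{-\gamma k/2}\}.$$
The sum over $k\ge0$ is at most $1+\frac2\gamma\big(1+\log(8c^{5/2})\big)\le17\gamma^{-1}\log c$, since $\gamma\le2$ and $c\ge2$. ∎

*Proof of the theorem.* Let $m=\lfloor\gamma T/(70\log c)\rfloor$ and $L=\log N(m)$. Take a tree with $N(m)$ realized paths. Choose one hypothesis for each path, and draw $h$ uniformly among them.

The environment follows the path of $h$ in $m$ phases. In each phase, it repeats the instance of the current node until the posterior entropy of its label has halved. We then disclose that label to the learner, which can only lower the Bayes risk. For now, let the process continue beyond round $T$ if necessary. Its length $\tau$ satisfies $\mathbb E\tau\le T/4$ by Lemma 7.4, so $\mathbb P(\tau>T)\le1/4$. After round $\tau$ the hypothesis is known, and any remaining rounds are arbitrary.

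Let $\nu_t$ and $\alpha_t$ be conditioned on the history including the disclosed labels. Let $\iota_t$ be the mutual information between $y_t$ and $o_t$ given this realized history. Given the history, the annotation depends on $h$ only through $y_t$. Hence $\iota_t$ is the expected decrease caused by $o_t$ in the posterior entropy of $y_t$, and also in that of $h$.

At the start of a phase, the posterior is uniform over the paths with the disclosed prefix. By the chain rule, the expected initial label entropies of the phases sum to $L$. Each phase removes at least half of its initial label entropy, so optional stopping gives $\mathbb E\sum_{t\le\tau}\iota_t\ge L/2$.

The posterior entropy of $h$ never exceeds $L$. Therefore
$$\mathbb E\sum_{T<t\le\tau}\iota_t\le L\,\mathbb P(\tau>T)\le L/4,\qquad\text{and so}\qquad\mathbb E\sum_{t\le T}\iota_t\ge L/4.$$
On the other hand, let $y^*$ maximize $\nu_t$. The marginal law minimizes the average KL divergence, which gives
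$$\iota_t\le\sum_y\nu_t(y)\operatorname{KL}(P_y^{x_t}\|P_{y^*}^{x_t})\le\Gamma\alpha_t.$$
The Bayes risk is therefore at least $L/(4\Gamma)$.

For the second bound, draw $h$ uniformly from two hypotheses and repeat an instance on which they differ. Before each of the first $\min\{T,\lceil1/(2\Gamma)\rceil\}$ predictions, the two transcript laws have KL divergence at most $1/2$. Their total variation distance is then at most $1/2$, so each of these predictions is wrong with probability at least $1/4$. ∎

### 7.4 Proof of Corollary 5.3

*Proof.* The upper bound follows from Theorem 4.2 and $M_T\le T$. For the lower bound, put $m=\lfloor\gamma T/(70\log c)\rfloor$ and $n=\lceil c\gamma T\rceil$.

- If $m=0$, the second bound of Theorem 5.2 gives $M_T\ge\gamma T/(560\,\Gamma\log c)$.
- If $1\le m<d$, then $\log N(m)\ge m\log2\ge\gamma T\log2/(140\log c)$.
- If $m\ge d$, then $n/m\le280c\log c$. Parts 1 and 3 of Proposition 4.3 give $\log N(n)=O(\log c)\log N(m)$.

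In the last two cases, the first bound of Theorem 5.2 completes the argument. The final statement follows from $\log N(\lceil\gamma T\rceil)\le\log N(n)\le c\log N(\lceil\gamma T\rceil)$. ∎

### 7.5 Proof of Theorem 5.5

We need the following known conversion of a mistake bound (see [7]), and include its short proof.

**Lemma 7.5.** Let $\mathcal H$ be binary with $d<\infty$. There is a deterministic learner that makes at most $5d+6k$ gold-label mistakes on any sequence in which $k$ labels are flipped. It need not know $k$.

*Proof.* Maintain weighted copies of SOA, starting with one copy of weight $1$, and predict by weighted majority. Update only when this prediction differs from the annotation. In that case, replace each copy that disagrees with the annotation by two copies, each with a quarter of its weight. One receives the annotated example and the other ignores it.

After $u$ updates, the total weight is at most $(3/4)^u$. The line of copies that accepts correct annotations and ignores flipped ones is split at most $d+k$ times. Thus $4^{-(d+k)}\le(3/4)^u$, and $u\le5(d+k)$. There are at most $u+k$ gold-label mistakes. ∎

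*Proof of the theorem.* Both noise models satisfy (1) with $\gamma=2(\sqrt{1-\eta}-\sqrt\eta)^2$, which lies between $(1-2\eta)^2$ and $2(1-2\eta)^2$. Both have KL separation at most $\Gamma_\eta$. By Proposition 4.3(2), changing a positive argument of $N$ by a bounded factor changes $\log N$ by a bounded factor. Put $m=\lceil(1-2\eta)^2T\rceil$.

*Case $\eta\ge2^{-16}$.* Here $\gamma\le\Gamma_\eta\le(1-2\eta)^2/\eta=O(\gamma)$. Corollary 5.3 gives the stated formula without the term $d$. If $d\le m$, then $d=O(\log N(m)/\Gamma_\eta)$. If $d>m$, then $\log N(m)/\Gamma_\eta=\Omega(T)$. In either case, adding $d$ does not change the order of the minimum.

*Case $0<\eta<2^{-16}$.* Put $\ell=\log(1/\eta)$ and $L=\log N(T)$. Then $\gamma\ge1$, $\Gamma_\eta\asymp\ell$ and $L\asymp\log N(m)$. For $T\ge49$, the lower bound follows from (2) and Theorem 5.2. For smaller $T$, (2) suffices.

For the upper bound, assume $d<\infty$ and fix a prior as in Section 7.1. Let
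$$\iota_t=\sum_y\nu_t(y)\operatorname{KL}(P_{t,y}\|Q_t).$$
Apply Lemma 7.2 with $\mathcal G_t=\mathcal F_t$, $s_t=1$, $W_t=o_t$ and $k=T$. This gives $\mathbb E\sum_t\iota_t\le L$.

Call a round *contested* if $\alpha_t>\sqrt\eta$. In an uncontested round, the less likely label appears as the annotation with probability at most $\alpha_t+\eta\le2\sqrt\eta$. If it is the gold label, it appears with probability at least $1-\eta$. We use the standard inequality
$$\operatorname{KL}(P\|Q)\ge P(E)\log\frac1{Q(E)}-\log2,\tag{13}$$
valid for every event $E$. It gives
$$\iota_t\ge\alpha_t\left((1-\eta)\log\frac1{2\sqrt\eta}-\log2\right)\ge\frac{\alpha_t\ell}4.$$
Uncontested rounds therefore contribute at most $4L/\ell$ to the Bayes risk.

In every round, (6) gives $\iota_t\ge\gamma\alpha_t/4\ge\alpha_t/4$. The expected number of contested rounds is thus at most $4L/\sqrt\eta$. Being contested is $\mathcal F_t$-measurable, so the expected number of flips in these rounds is at most $4\sqrt\eta L$.

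Run the learner of Lemma 7.5 on the contested rounds alone. The Bayes predictor does at least as well on them in expectation. Since $\sqrt\eta\le1/\ell$,
$$\mathbb E\sum_t\alpha_t\le\frac{4L}\ell+5d+24\sqrt\eta L\le5d+\frac{28L}\ell.$$
Lemma 7.1 gives the upper bound.

*Case $\eta=0$.* The claim follows from (2) and SOA. ∎

### 7.6 Proof of Theorem 5.7

*Proof.* Part 1 follows from (2).

*Part 2.* The upper bound follows from (5). The lower bound is a change of measure in the style of [12].

Let $(i,j)$ be a soft pair with arbitrarily long combs. Choose $P_i\in\mathcal D_i$ and $P_j\in\mathcal D_j$ with $D=\operatorname{KL}(P_i\|P_j)<\infty$. Let $n=\lfloor\sqrt T\rfloor$ and $k=\lfloor\log n/(8D)\rfloor$. For large $T$, we have $nk\le T$ and $n\ge256$.

Take a comb of length $n+1$. Present $x_1,\dots,x_n$ in order, each for a block of $k$ rounds, using $P_i$ and $P_j$ for labels $i$ and $j$. Under $h_{n+1}$, all gold labels in these blocks are $j$. If the learner makes more than $\sqrt n$ expected mistakes under this target, we are done.

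Otherwise, there is a block $a$ in which the event $E$ of ever predicting a label other than $j$ has probability at most $n^{-1/2}$. Up to the end of that block, the KL divergence from the transcript law under $h_a$ to the law under $h_{n+1}$ is $kD$. By (13),
$$\mathbb P_{h_a}(E)\le\frac{kD+\log2}{\frac12\log n}\le\frac12.$$
Under $h_a$, the learner therefore makes at least $k/2=\Omega(\log T)$ expected mistakes.

*Part 3.* Suppose all combs of soft pairs have length at most $n$. We construct a predictor that makes boundedly many expected mistakes when given a bounded amount of advice, and then remove the advice.

Let $S_j\subseteq\mathcal O$ be the union of the supports of the members of $\mathcal D_j$. By convexity, some member has support exactly $S_j$. If $i\ne j$ and $(i,j)$ is not soft, every $P\in\mathcal D_i$ must therefore give positive mass to $\mathcal O\setminus S_j$. By compactness, this mass is at least some $p>0$, uniformly over all such pairs.

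For a nonempty $V\subseteq\mathcal H$, say that $h\in V$ *deviates softly* at $x$ if $(h(x),\pi_V(x))$ is a soft pair. Greedily choose pairs $(h_a,x_a)$ such that $h_a$ deviates softly at $x_a$ and agrees with $\pi_V$ on $x_1,\dots,x_{a-1}$. The choices with the same label pair form a comb, so the process stops after at most $nc^2$ steps. Let $W(V)$ be the set of chosen instances. Any $h\in V$ that agrees with $\pi_V$ on $W(V)$ never deviates softly.

The advised predictor maintains a set $V$ containing the target $h$, starting from $V=\mathcal H$.

- On entering a new set $V$, it reads one symbol of advice. If $h$ differs from $\pi_V$ on $W(V)$, the symbol gives the index of such a point $x$ and the label $y=h(x)$. The predictor then moves to $V_{x,y}$. Otherwise, the symbol says "stay".
- After "stay", it predicts $\tilde y_t=\pi_V(x_t)$ until it observes $o_t\notin S_{\tilde y_t}$. This annotation proves that $y_t\ne\tilde y_t$. The predictor then reads $y_t$ as advice and moves to $V_{x_t,y_t}$.

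By (3), there are at most $d$ moves. The advice can thus be padded to a string $Z$ of $2d+1$ symbols from an alphabet of size $nc^3+c$. Its entropy is at most $\Lambda=(2d+1)\log(nc^3+c)$.

Whether $\tilde y_t\ne y_t$ is determined by the environment and the history before $o_t$. Every such mistake involves a pair that is not soft, so it causes a move with conditional probability at least $p$. Hence $\mathbb E\sum_t\mathbb 1\{\tilde y_t\ne y_t\}\le d/p$.

Now fix a prior, and take $A$, $f_t$, $\sigma_t$ and $\mathcal G_t$ from Steps 1 and 2 of Section 7.1. The prediction $\tilde y_t$ is determined by $Z$ and $\mathcal G_t$. For $b_t=\mathbb E[\sigma_t\mid\mathcal G_t,Z]$, Pinsker's inequality and the chain rule give
$$\|b\|^2\le2\sum_tI(Z;\sigma_t\mid\mathcal G_t)\le2\Lambda.$$
Since $|f_t(y)-f_t(y')|\le4$, equation (11) and the Cauchy–Schwarz inequality imply
$$A\le\mathbb E\sum_tb_tf_t(\tilde y_t)+\frac{4d}p\le\sqrt{2\Lambda}\left(\sqrt{2A}+4\sqrt{d/p}\right)+\frac{4d}p.$$
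Thus $A=O(\Lambda+d/p)$. By (10) and Lemma 7.1, $M_T=O((\Lambda+d/p)/\gamma)$ for every $T$. ∎
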